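\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cA}{\boldsymbol{\mathcal{A}}}
\newcommand{\cB}{\boldsymbol{\mathcal{B}}}
\newcommand{\cD}{\boldsymbol{\mathcal{D}}}
\newcommand{\cF}{\boldsymbol{\mathcal{F}}}
\newcommand{\cG}{\boldsymbol{\mathcal{G}}}
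\newcommand{\cM}{\boldsymbol{\mathcal{M}}}
\newcommand{\cR}{\boldsymbol{\mathcal{R}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Scalar Convergence Proof for the Preconditioned Graph Diffusion LMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the preconditioned diffusion LMS algorithm of Hua, Nassif, Richard, Wang and Sayed, which learns a graph filter from streaming data. Their theorem on convergence in the mean was proved with the block maximum norm and two lemmas about that norm. We prove the whole theorem without any matrix norm. For an i.i.d.\ graph signal, the mean error of each filter coefficient obeys its own scalar recursion, and it suffices to observe that an average does not exceed its largest term. We then recover their mean-square and transient theorems from a single identity. The scalar argument also yields a step-size range for mean-square stability in which no term is neglected. Finally, a two-node example shows that the i.i.d.\ hypothesis cannot simply be dropped: with a temporally correlated signal, the mean recursion can be unstable for every common step-size.
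\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easurements} collected over a network are often modeled as the output of a graph filter, that is, of a polynomial in a matrix that encodes the topology~\cite{isufi}. When the measurements arrive as a stream, the nodes can learn the coefficients of the polynomial by diffusion. Each node takes an LMS step on its own data and then averages the result with those of its neighbors~\cite{sayed,nassif}. Since the powers of the matrix may have very different scales, Hua \emph{et al.}~\cite{hua18,hua} give each node a diagonal preconditioner. Their main convergence result,~\cite[Theorem~1]{hua}, characterizes convergence in the mean and provides a step-size range that each node can check alone. Their Theorems~2 and~3 concern the mean-square behavior.

\textit{Related works:} The proof of~\cite[Theorem~1]{hua} follows the usual method for diffusion networks, which bounds a spectral radius by the block maximum norm; see~\cite{takahashi} and~\cite[Appendix~D]{sayed}. The principle that averaging preserves a local contraction comes from these works, and it underlies our proof too. Closest to our argument is~\cite{rad}, where the ordinary induced infinity norm gives mean stability of diffusion LMS under transmission errors.

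On the mean-square side, propagating the second moments of the error forward in time is the classical approach to LMS~\cite{feuer}. It is applied to diffusion networks with white Gaussian inputs in~\cite{tiglea}. The use of Jensen's inequality to pass through the combination step is taken from~\cite{chen}. We claim none of these tools as new.

\textit{Contributions:} We give a self-contained proof of~\cite[Theorem~1]{hua}, with the same hypotheses and the same step-size range. The simplification consists in following one filter coefficient at a time and proving convergence directly. The bound on the spectral radius is then a consequence and needs no separate estimate. This proof is in Section~\ref{sec:mean} and does not depend on anything after it. As complements, we derive Theorems~2 and~3 of~\cite{hua}, prove a mean-square stability condition without their small step-size approximation, and give a counterexample for correlated signals.

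Section~\ref{sec:problem} recalls the model and the algorithm. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:example} the counterexample.

\medskip
\noindent\textbf{Notations:} Vectors and matrices are set in bold. Indices $k,\ell$ label nodes, $m,n$ label filter coefficients, and $i$ is time. The $m$-th entry of a vector $\bu_k$ is $u_{k,m}$. We write $\|\cdot\|$ for the Euclidean norm, $\col\{\cdot\}$ for vertical stacking, $\vc(\cdot)$ for column-wise vectorization, and $\otimes$ for the Kronecker product. A square matrix $\bX$ is called \emph{stable} if its spectral radius satisfies $\rho(\bX)<1$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Graph filter and data model}

A graph with $N$ nodes carries a real $N\times N$ shift matrix $\bS$ and a zero-mean signal $\bx(i)\in\mathbb{R}^N$. Node $k$ observes
\begin{equation}\label{eq:model}
y_k(i)=\bz_k^\top(i)\bh^o+v_k(i),
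\end{equation}
where $\bh^o\in\mathbb{R}^M$ is unknown and the regressor has entries
\begin{equation}\label{eq:z}
z_{k,m}(i)=[\bS^{m-1}\bx(i-m+1)]_k,\quad m=1,\ldots,M.
\end{equation}
The noise vectors $\col\{v_k(i)\}_{k=1}^N$ are i.i.d.\ over time and independent of the regressors, with zero mean and finite variances. Let $\bZ(i)$ be the matrix with rows $\bz_k^\top(i)$, and let $\bR_{z,k}\triangleq\E\{\bz_k(i)\bz_k^\top(i)\}$.

When we say that $\bx(i)$ is i.i.d., we mean over time. Its entries may be dependent across nodes. In this case \emph{the $M$ entries of $\bz_k(i)$ are independent and zero-mean}, because~\eqref{eq:z} takes them from $M$ different time instants.

\subsection{Graph diffusion preconditioned LMS}

Starting from arbitrary deterministic vectors $\bh_k(0)$, the algorithm of~\cite{hua} iterates
\begin{subequations}\label{eq:alg}
\begin{align}
\bpsi_k(i+1)&=\bh_k(i)+\mu_k\bD_k\bz_k(i)e_k(i),\label{eq:adapt}\\
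\bh_k(i+1)&=\sum_{\ell=1}^N a_{\ell k}\bpsi_\ell(i+1),\label{eq:combine}
\end{align}
\end{subequations}
with $e_k(i)=y_k(i)-\bz_k^\top(i)\bh_k(i)$. The step-sizes $\mu_k$ are positive, and the weights satisfy $a_{\ell k}\geq0$ and $\sum_\ell a_{\ell k}=1$. The preconditioner is $\bD_k=\diag\{d_{k,m}\}_{m=1}^M$, where $1/d_{k,m}$ is a constant $\epsilon\geq0$ plus the squared norm of the $k$-th row of $\bS^{m-1}$. Our proofs hold for any $d_{k,m}>0$ and any topology.

\section{Performance Analysis}\label{sec:analysis}

Let $\tilde{\bh}_k(i)\triangleq\bh^o-\bh_k(i)$ and $\tilde{\bh}(i)\triangleq\col\{\tilde{\bh}_k(i)\}_{k=1}^N$. Inserting~\eqref{eq:model} into~\eqref{eq:alg} gives
\begin{multline}\label{eq:err}
\tilde{\bh}_k(i+1)=\sum_\ell a_{\ell k}\Big[\big(\bI-\mu_\ell\bD_\ell\bz_\ell(i)\bz_\ell^\top(i)\big)\tilde{\bh}_\ell(i)\\
-\mu_\ell\bD_\ell\bz_\ell(i)v_\ell(i)\Big].
\end{multline}
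We work under the independence assumption of~\cite{hua}.

\begin{assumption}[independent inputs]\label{as:ind}
The matrices $\bZ(i)$ are zero-mean and independent over time, with constant covariances $\bR_{z,k}>0$.
\end{assumption}

In~\cite{hua} this property is called temporal whiteness, and its role there and here is to make $\bz_k(i)$ independent of the current estimates. As those authors point out, it is an idealization. Relation~\eqref{eq:z} fixes the distribution of each $\bZ(i)$, while the overlap between successive regressors is disregarded. All our statements refer to this model.

We use one elementary fact about matrices, as does~\cite{hua}:
\begin{equation}\label{eq:powers}
\bX^i\to\boldsymbol{0}\quad\Longleftrightarrow\quad\rho(\bX)<1,
\end{equation}
and the decay is then geometric. For the forward implication, apply $\bX^i$ to an eigenvector. For the converse, the nonzero entries of the $i$-th power of a Jordan block with eigenvalue $\lambda$ have the form $\binom{i}{j}\lambda^{i-j}$, with $j$ less than the size of the block.

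\subsection{Mean-error behavior analysis}\label{sec:mean}

In~\eqref{eq:err}, $\bz_\ell(i)$ is independent of $\tilde{\bh}_\ell(i)$ and the noise term has zero mean. The errors are therefore integrable, by induction, and
\begin{equation}\label{eq:mean}
\E\tilde{\bh}_k(i+1)=\sum_\ell a_{\ell k}(\bI-\mu_\ell\bD_\ell\bR_{z,\ell})\,\E\tilde{\bh}_\ell(i).
\end{equation}
Let $\cB$ be the matrix of this recursion, with $(k,\ell)$-th block $a_{\ell k}(\bI-\mu_\ell\bD_\ell\bR_{z,\ell})$. In~\cite{hua} it is written $\cA^\top(\bI-\cM\cD\cR_z)$.

\begin{theorem}[Convergence in the mean; Theorem 1 of~\cite{hua}]\label{th:mean}
Under model~\eqref{eq:model} and Assumption~\ref{as:ind}, we have $\E\tilde{\bh}(i)\to\boldsymbol{0}$ for every initial condition if and only if $\rho(\cB)<1$. If $\bx(i)$ is i.i.d., both properties hold whenever
\begin{equation}\label{eq:range}
0<\mu_k<\frac{2}{\lambda_{\max}(\bD_k\bR_{z,k})}\quad\text{for all }k.
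\end{equation}
\end{theorem}

\begin{proof}
Since $\E\tilde{\bh}(i)=\cB^i\tilde{\bh}(0)$, the equivalence is~\eqref{eq:powers}.

If $\bx(i)$ is i.i.d., the entries of $\bz_k(i)$ are uncorrelated. Hence $\bD_k\bR_{z,k}$ is diagonal, with positive diagonal entries $\lambda_{k,m}$, and~\eqref{eq:mean} reads
\begin{equation}\label{eq:scalar}
\E\tilde h_{k,m}(i+1)=\sum_\ell a_{\ell k}\,(1-\mu_\ell\lambda_{\ell,m})\,\E\tilde h_{\ell,m}(i).
\end{equation}
Condition~\eqref{eq:range} says that $\gamma\triangleq\max_{\ell,m}|1-\mu_\ell\lambda_{\ell,m}|<1$. The right-hand side of~\eqref{eq:scalar} is an average over $\ell$, so
\begin{equation}\label{eq:shrink}
\max_{k,m}|\E\tilde h_{k,m}(i+1)|\leq\gamma\max_{k,m}|\E\tilde h_{k,m}(i)|.
\end{equation}
Thus $\E\tilde{\bh}(i)\to\boldsymbol{0}$ for every initial condition, and the equivalence gives $\rho(\cB)<1$.
\end{proof}

\subsection{Comparison with the block-norm proof}

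Both proofs obtain the equivalence from~\eqref{eq:powers} and~\eqref{eq:mean}. To establish the range~\eqref{eq:range}, the proof in~\cite{hua} goes on to use:
\begin{enumerate}
\item the block maximum norm, its induced matrix norm, and the submultiplicativity of the latter;
\item the bound of the spectral radius by an induced norm;
\item Lemma~D.4 of~\cite{sayed}, which gives the norm of the extended combination matrix;
\item the symmetry of the products $\bD_k\bR_{z,k}$;
\item Lemma~D.5 of~\cite{sayed}, which equates the norm and the spectral radius of a symmetric block diagonal matrix, and thus involves the spectral theory of symmetric matrices.
\end{enumerate}
Item~4 is justified in~\cite{hua} by the block diagonal form of $\cR_z$. That form holds for every input and does not imply symmetry; see Section~\ref{sec:example}. Item~4 is true in the i.i.d.\ case because each $\bR_{z,k}$ is itself diagonal. Once this is observed,~\eqref{eq:shrink} replaces the other four items.

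\subsection{Mean-square-error behavior analysis}

In this subsection, the fourth-order moments of $\bZ(i)$ are finite and constant in time. This is implicit in~\cite{hua}, where the matrix $\cF$ below is treated as finite and constant. Stack~\eqref{eq:err} as
\begin{equation}\label{eq:stack}
\tilde{\bh}(i+1)=\cB(i)\tilde{\bh}(i)-\bg(i).
\end{equation}
The $(k,\ell)$-th block of $\cB(i)$ is $a_{\ell k}(\bI-\mu_\ell\bD_\ell\bz_\ell(i)\bz_\ell^\top(i))$, and the $k$-th block of $\bg(i)$ is $\sum_\ell a_{\ell k}\mu_\ell\bD_\ell\bz_\ell(i)v_\ell(i)$. The matrices $\cF$ and $\cG$ of~\cite{hua} are
\begin{equation}
\cF\triangleq\E\{\cB^\top(i)\otimes\cB^\top(i)\},\quad
\cG\triangleq\E\{\bg(i)\bg^\top(i)\},
\end{equation}
and the network mean-square deviation (MSD) is $\zeta(i)\triangleq\frac1N\E\|\tilde{\bh}(i)\|^2$. Collect the second moments of the error in
\begin{equation}
\bw(i)\triangleq\E\{\tilde{\bh}(i)\otimes\tilde{\bh}(i)\}=\vc\big(\E\{\tilde{\bh}(i)\tilde{\bh}^\top(i)\}\big).
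\end{equation}
Take the Kronecker product of~\eqref{eq:stack} with itself. The cross terms are linear in the noise at time $i$, which is zero-mean and independent of the pair $(\bZ(i),\tilde{\bh}(i))$, so their expectations vanish. Since $\cB(i)$ is independent of $\tilde{\bh}(i)$, we get
\begin{equation}\label{eq:second}
\bw(i+1)=\cF^\top\bw(i)+\vc(\cG).
\end{equation}

\begin{theorem}[Mean-square behavior; Theorems 2 and 3 of~\cite{hua}]\label{th:ms}
Under model~\eqref{eq:model} and Assumption~\ref{as:ind}, for all $i\geq0$,
\begin{multline}\label{eq:msd}
\zeta(i+1)=\zeta(i)+\frac1N\Big(\bw^\top(0)(\cF-\bI)\\
+[\vc(\cG)]^\top\Big)\cF^i\vc(\bI_{NM}).
\end{multline}
If $\cF$ is stable, then $\E\{\tilde{\bh}^\top(i)\bSig\tilde{\bh}(i)\}$ converges, for every matrix $\bSig$, to $[\vc(\cG)]^\top(\bI-\cF)^{-1}\vc(\bSig)$. If $\cB$ is stable, so is the small step-size approximation $\cB^\top\otimes\cB^\top$ of $\cF$.
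\end{theorem}

\begin{proof}
The constant term in~\eqref{eq:second} cancels from successive differences, so
\begin{equation}\label{eq:diff}
\bw(i+1)-\bw(i)=(\cF^\top)^i\big[(\cF^\top-\bI)\bw(0)+\vc(\cG)\big].
\end{equation}
The inner product with $\frac1N\vc(\bI_{NM})$ is~\eqref{eq:msd}. If $\cF$ is stable, these differences decay geometrically. Then $\bw(i)$ converges to the fixed point $(\bI-\cF^\top)^{-1}\vc(\cG)$ of~\eqref{eq:second}, and the inner product with $\vc(\bSig)$ gives the stated limit. Lastly, $(\cB\otimes\cB)^i=\cB^i\otimes\cB^i\to\boldsymbol{0}$ if $\cB$ is stable.
\end{proof}

The last assertion is the sense in which~\cite{hua} deduces the stability of $\cF$ from that of $\cB$: there, $\cF$ is replaced by its approximation. For i.i.d.\ signals we can treat $\cF$ itself, by applying the argument of Theorem~\ref{th:mean} to the squared errors.

\begin{theorem}[Mean-square stability without approximation]\label{th:exact}
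Under model~\eqref{eq:model} and Assumption~\ref{as:ind}, let $\bx(i)$ be i.i.d. Then $\cF$ is stable whenever
\begin{equation}\label{eq:msrange}
0<\mu_k<\min_m\frac{2\,\E z_{k,m}^2(i)}{d_{k,m}\,\E\{z_{k,m}^2(i)\|\bz_k(i)\|^2\}}\quad\text{for all }k.
\end{equation}
\end{theorem}

\begin{proof}
Since $\cF$ does not depend on the noise, we may set the noise to zero. Let $\tilde{\bpsi}_k\triangleq\bh^o-\bpsi_k(i+1)$. With the time index omitted,~\eqref{eq:adapt} gives
\begin{multline}
\tilde\psi_{k,m}=(1-\mu_kd_{k,m}z_{k,m}^2)\,\tilde h_{k,m}\\
-\sum_{n\neq m}\mu_kd_{k,m}z_{k,m}z_{k,n}\tilde h_{k,n}.
\end{multline}
The product of two distinct terms on the right contains some $z_{k,n}$, $n\neq m$, exactly once. This factor is zero-mean and independent of the rest of the product, so the product has zero mean. With $V(i)\triangleq\max_{k,m}\E\tilde h_{k,m}^2(i)$, it follows that $\E\tilde\psi_{k,m}^2\leq q_{k,m}V(i)$, where
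\begin{equation}
q_{k,m}\triangleq1-2\mu_kd_{k,m}\E z_{k,m}^2+\mu_k^2d_{k,m}^2\E\{z_{k,m}^2\|\bz_k\|^2\}
\end{equation}
is the sum of the mean squares of the $M$ coefficients. Condition~\eqref{eq:msrange} says that $q\triangleq\max_{k,m}q_{k,m}<1$. The square of an average is at most the average of the squares, so~\eqref{eq:combine} gives $V(i+1)\leq qV(i)$.

Now $\tilde{\bh}(i)=\bPhi(i)\tilde{\bh}(0)$ with $\bPhi(i)\triangleq\cB(i-1)\cdots\cB(0)$. Taking each standard basis vector as $\tilde{\bh}(0)$ shows that every entry of $\bPhi(i)$ has mean square at most $q^i$. By independence, $(\cF^\top)^i=\E\{\bPhi(i)\otimes\bPhi(i)\}$. By the Cauchy--Schwarz inequality, its entries are at most $q^i$ in modulus. Hence $\cF$ is stable by~\eqref{eq:powers}.
\end{proof}

For Gaussian regressors with $\bR_{z,k}=\sigma^2\bI$ and $\bD_k=\bI$, the upper limit in~\eqref{eq:msrange} is $2/((M+2)\sigma^2)$. This is the known threshold for a single LMS filter~\cite{feuer,tiglea}. In general we claim only that~\eqref{eq:msrange} is sufficient.

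\section{Numerical Example with Correlated Input Data}\label{sec:example}

We show that~\eqref{eq:range} is not sufficient for temporally correlated signals. Take $N=M=2$, $\epsilon=0$, all weights $a_{\ell k}=1/2$, a common step-size $\mu$, and
\begin{equation}
\bS=\begin{bmatrix}7&1\\1&1\end{bmatrix}.
\end{equation}
Let the two entries of $\bx(i)$ be independent stationary Gaussian first-order autoregressive processes with unit variance and lag-one correlation $0.9$. By~\eqref{eq:z},
\begin{equation}
\bR_{z,1}=\begin{bmatrix}1&6.3\\6.3&50\end{bmatrix},\quad
\bR_{z,2}=\begin{bmatrix}1&0.9\\0.9&2\end{bmatrix},
\end{equation}
and both matrices are positive definite. The preconditioners are $\bD_1=\diag\{1,1/50\}$ and $\bD_2=\diag\{1,1/2\}$. Neither product $\bD_k\bR_{z,k}$ is symmetric, and their average is exactly
\begin{equation}
\bH\triangleq\tfrac12(\bD_1\bR_{z,1}+\bD_2\bR_{z,2})=\begin{bmatrix}1&3.6\\0.288&1\end{bmatrix}.
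\end{equation}
Since $\det\bH=-0.0368<0$, there are $\theta>0$ and $\bu\neq\boldsymbol{0}$ with $\bH\bu=-\theta\bu$. Therefore
\begin{equation}
\cB\col\{\bu,\bu\}=(1+\mu\theta)\col\{\bu,\bu\},
\end{equation}
and $\rho(\cB)>1$ for every $\mu>0$, including the values allowed by~\eqref{eq:range}. The determinant remains negative for small $\epsilon>0$, so the same conclusion holds with a small regularization.

\section{Conclusion}

For an i.i.d.\ graph signal, the delays in the filter model make the entries of each regressor independent. The mean analysis of the preconditioned diffusion LMS then reduces to averages of real numbers, and the convergence theorem of~\cite{hua} follows without block norms. The same reasoning on squared errors gives a local step-size range for mean-square stability with no small step-size approximation. With temporal correlation, the node-dependent preconditioners can destabilize the mean recursion for every common step-size. Like the results of~\cite{hua}, these statements rest on the independence assumption.

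\end{document}
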